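# A complete extremality principle for optimal control of nonlinear loaded Barenblatt integro-PDEs in divergence form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an extremality principle for nonlinear Barenblatt systems with memory and with loads between the domain and its boundary. The control may enter the terms of highest order. We assume divergence form, dimension $d\ge2$, a strongly monotone Barenblatt term, laws with bounded Lipschitz state derivatives, a compact control set, and no state constraints.

The principle consists of two independent conditions. One is global in space at almost every time, and the other is global in time at almost every point. The optimal control need only be measurable.

The converse holds when the state gradient of the Hamiltonian is Lipschitz, which is automatic for laws affine in the state. The two conditions then imply that, outside a set of arbitrarily small measure, no needle variation of any shape lowers the cost to first order.

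## 1 Introduction

Belbas [1] derives Hamiltonian equations for controlled integro-PDEs of Barenblatt type [2], with memory and with integrals through which the domain and its boundary load each other. He announces an extremality principle of Pontryagin–Boltyanskiy type, but neither formulates nor proves it, and he leaves solvability aside. We find the principle for the divergence-form systems of Section 2, and we prove that it is complete.

Completeness has a precise meaning. For smooth ordinary differential equations with a free endpoint and a compact control set, Pontryagin's principle is equivalent to
$$J(u)\ge J(\bar u)-o\big(|\{u\ne\bar u\}|\big).$$
It therefore contains all the first-order information that needle variations can give. We ask for conditions with this property for Barenblatt systems.

Pointwise minimization of the Hamiltonian is not the answer. It can fail at a global minimizer, and it can hold strictly at a control that needle variations improve to first order. The answer consists of a *slice condition*, an elliptic control problem at a fixed time, and a *fibre condition*, a control problem for the whole history of an infinitesimal inclusion at a fixed point. Theorem 1 proves their necessity. Theorem 2 proves their completeness, under a Lipschitz condition on the Hamiltonian and up to an exceptional set of arbitrarily small measure, which cannot be dispensed with.

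The slice condition is the classical principle for an evolution equation in a function space [3]. The new elements are the fibre condition and the converse. Control of leading coefficients goes back to Lurie [4] and Raitums [5]. Necessary conditions from layers are proved in [6, 7] for elliptic and parabolic equations, and inclusions in quasilinear elliptic equations are treated in [8]. The closest result without regularity assumptions is that of Wachsmuth [9], a necessary condition for linear scalar elliptic equations.

Auxiliary control problems along characteristics occur in Srochko's variational maximum principle for hyperbolic systems [10], and cell problems with memory occur in viscoelastic homogenization [11]. The strategy of splitting an arbitrary variation into parts controlled by separate necessary conditions is that of Grabovsky and Mengesha [12], who treat $C^1$ extremals of variational integrals. Here a weighted estimate replaces continuity of the extremal.

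## 2 The Barenblatt loaded systems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. We give $X=\Omega\cup\Gamma$ the measure $d\mu=dx+d\sigma$, and write $|\cdot|$ for the product measure on $Z=(0,T)\times X$.

Let $V=H^1(\Omega;\mathbb R^n)$, which embeds compactly in $L^2(X)$. For $\zeta\in V$ put $\mathcal D\zeta=(\zeta,\nabla\zeta)$ on $\Omega$ and $\mathcal D\zeta=(\zeta,0)$ on $\Gamma$.

A control is a measurable map $u$ from $Z$ to a compact metric space $U$, so it has a distributed part and a boundary part. The state consists of $v\in L^2(0,T;V)$ and $m\in L^2(Z;\mathbb R^l)$. We write $y=(e,m)$ with $e=\mathcal Dv$. In applications $v=\varphi'$, while $m$ lists $\varphi$, $\nabla\varphi$ and the memory integrals. The state equations are
$$\int_X\big[A(t,x,y,u)\cdot\mathcal D\zeta(x)+\langle R(t,x,m,u),\zeta\rangle\big]\,d\mu(x)=0\qquad(\zeta\in V,\ \text{a.e. }t),\tag{1}$$
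$$m(t,x)=m_0(t,x)+\int_0^tB\big(t,s,x,y(s,x),u(s,x)\big)\,ds.\tag{2}$$

Here $m_0\in L^2(Z)$, and $A=(A_0,A_1)$, where $A_1$ is the flux. The function $R(t,x,m,u)\in L^2(X;\mathbb R^n)$ is the load that the point $x$ places on the domain and on the boundary, and $\langle\cdot,\cdot\rangle$ is the product of $L^2(X)$. The cost is
$$J(u)=\int_ZF(t,x,y,u).$$

We assume the following throughout.

**(A1)** $A,B,R,F$ are measurable in the independent variables. They and their $y$-derivatives are continuous in $(y,u)$ and uniformly bounded at $y=0$. The derivatives $A_y,B_y,R_m$ are uniformly bounded. They and $F_y$ are uniformly Lipschitz in $y$.

**(A2)** On $\Omega$, $(A(e,m,u)-A(\tilde e,m,u))\cdot(e-\tilde e)\ge\alpha|e-\tilde e|^2$ with a fixed $\alpha>0$. On $\Gamma$, $A_0$ is monotone in $v$.

**Lemma 1.** *Every control has a unique state $y$. Suppose that $\tilde y=(\mathcal D\tilde v,\tilde m)$ satisfies (1), (2) with residuals $r_1,r_2$, and put $r(t)=\|r_1(t)\|_{V^*}+\|r_2(t)\|_{L^2(X)}$. Then*
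$$\|\tilde y(t)-y(t)\|_{L^2(X)}\le Cr(t)+C\int_0^tr(s)\,ds,$$
*with $C$ independent of the control. The linearization at any state is an isomorphism from $L^2(0,T;V)\times L^2(Z)$ onto its dual.*

*Proof.* For fixed $t$ and $m(t)$, the left side of (1) is a Lipschitz, strongly monotone operator $V\to V^*$. It determines $v(t)$ as a Lipschitz function of $m(t)$ and $r_1(t)$. Substitution in (2) gives a Volterra equation in $L^2(X)$ with a Lipschitz kernel. Successive approximations and Gronwall's inequality give existence and the estimate. The same argument applies to the linearization. ∎

All solutions below are limits of successive approximations, so they depend measurably on their parameters.

## 3 Hamiltonian and the extremality principle

Fix a control $\bar u$ with state $\bar y$. A bar denotes evaluation at $(\bar y,\bar u)$. Following the construction in [1], define
$$H(t,x,y,u)=F+\mathcal D\psi\cdot A+\langle R,\psi(t)\rangle+\int_t^T\pi(s,x)\cdot B(s,t,x,y,u)\,ds.$$
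The co-states $\psi\in L^2(0,T;V)$ and $\pi\in L^2(Z)$ solve
$$\int_X\bar H_e\cdot\mathcal D\zeta\,d\mu=0\quad(\zeta\in V),\qquad \pi=\bar H_m.\tag{3}$$
This is the transposed linearized system, so it has a unique solution by Lemma 1.

Adjoin to $U$ an isolated symbol $*$, which at $(t,x)$ stands for $\bar u(t,x)$, and call the result $U_*$. For $w\in U_*$ define
$$\mathcal E(t,x,\eta,w)=H(t,x,\bar y+\eta,w)-\bar H-\bar H_y\cdot\eta,\qquad \hat A(t,x,\eta,w)=A(t,x,\bar y+\eta,w)-\bar A,$$
and define $\hat B,\hat R$ like $\hat A$. We write $\eta=(z,g,\nu)$ for an increment of $(v,\nabla v,m)$.

A *variation* is a measurable map $w:Z\to U_*$. Its *support* is $\{w\ne*\}$, with indicator $\chi$ and measure $\rho(w)$. The increment $\eta=y-\bar y$ solves (1), (2) with data $(\hat A,\hat B,\hat R,0)$. By the state equations, $J=\int_Z[H-\pi\cdot(m-m_0)]$. Hence (3) gives the exact formula
$$\Delta J(w):=J(w)-J(\bar u)=\int_Z\mathcal E(t,x,\eta,w).\tag{4}$$

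We shall also use the function
$$h=1+|\bar y|+|\mathcal D\psi|+\|\psi(t)\|_{L^2(X)}+\int_0^T|\pi(s,x)|\,ds\ \in L^2(Z).$$

**Slices.** Fix $t$. For measurable $w:X\to U_*$, let $z\in V$ solve
$$\int_X\big[\hat A(t,x,(\mathcal Dz,0),w)\cdot\mathcal D\zeta+\langle\hat R(t,x,0,w),\zeta\rangle\big]\,d\mu=0\qquad(\zeta\in V),$$
and put
$$\mathcal S_t(w)=\int_X\mathcal E(t,x,(\mathcal Dz,0),w)\,d\mu.$$

**Fibres.** Fix $x\in\Omega$ with $h(\cdot,x)\in L^2(0,T)$. A *pattern* at $x$ is a measurable map $w:(0,T)\times\mathbb R^d\to U_*$ on whose support $|\xi|+h(t,x)$ is bounded. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto gradient fields. Solve, for $\eta=(0,g,\nu)\in L^2((0,T)\times\mathbb R^d)$,
$$g=\Pi g,\qquad\nabla_\xi\cdot\hat A_1(t,x,\eta,w)=0,\qquad\nu(t)=\int_0^t\hat B(t,s,x,\eta(s),w(s))\,ds,\tag{5}$$
and put
$$\mathcal F_x(w)=\int_0^T\!\!\int_{\mathbb R^d}\mathcal E(t,x,\eta,w)\,d\xi\,dt.$$
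The proof of Lemma 1 applies to (5), with residual $r_1=\Pi\hat A_1$. It also applies on a torus, with constants independent of the period.

At $x\in\Gamma$, a pattern is a map $w:(0,T)\to U_*$ on whose support $h(t,x)$ is bounded. We take $\eta=(0,0,\nu)$, with $\nu$ given by the last equation of (5), and put $\mathcal F_x(w)=\int_0^T\mathcal E\,dt$.

The extremality principle is the following pair of conditions.

**(S)** For almost every $t$, $\mathcal S_t(w)\ge0$ for all $w$.

**(F)** For almost every $x\in X$, $\mathcal F_x(w)\ge0$ for all patterns $w$.

Call $\bar u$ *stationary on* $\mathcal K\subset Z$ if, for every $\epsilon>0$, we have $\Delta J(w)\ge-\epsilon\rho(w)$ for all variations supported in $\mathcal K$ with $\rho(w)$ sufficiently small. Call it *essentially stationary* if it is stationary on sets whose complements have arbitrarily small measure. Every local minimizer for the distance $|\{u\neq\bar u\}|$ is stationary on $Z$.

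**Theorem 1.** *Under (A1) and (A2), every essentially stationary control satisfies (S) and (F). In particular, every local minimizer does.*

For the converse we need

**(R)** $\ |H_y(t,x,\bar y+\eta,\bar u)-\bar H_y|\le C|\eta|$ for almost every $(t,x)$ and all $\eta$.

This holds for every control if $A,B,R$ are affine in the state. For general laws it holds if $\mathcal D\psi$ and $\pi$ are bounded. Section 5 gives a nonlinear class in which it is automatic.

**Theorem 2.** *Under (A1), (A2) and (R), the control $\bar u$ is essentially stationary if and only if (S) and (F) hold.*

**Corollary 1.** *Let $U$ be finite and assume (R). Suppose that (S) and (F) hold with the running cost $F-\kappa(t,x)1_{\{u\ne\bar u(t,x)\}}$, where $\kappa>0$ is bounded and measurable. Then for every $\epsilon>0$ there are $c>0$ and $\mathcal K$, with $|Z\setminus\mathcal K|<\epsilon$, such that $J(u)\ge J(\bar u)+c|\{u\ne\bar u\}|$ whenever $\{u\ne\bar u\}$ is a subset of $\mathcal K$ of sufficiently small measure.*

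**Corollary 2.** *Condition (F) has the following consequences.*

*(i) For almost every $x\in\Omega$, take a unit vector $\mathbf n$ and a map $w:(0,T)\to U_*$ on whose support $h(\cdot,x)$ is bounded. Define $\eta=(0,b(t)\otimes\mathbf n,\nu(t))$ by $\hat A_1(t,x,\eta,w)\mathbf n=0$ and the last equation of (5). Then $\int_0^T\mathcal E\,dt\ge0$.*

*(ii) The value $\bar u(t,x)$ minimizes $H(t,x,\bar y,\cdot)$ over $U$ almost everywhere on $\Sigma$. If $n<d$, the same is true on $Q$.*

## 4 Proofs of the principle and of its converse

### 4.1 Preliminary estimates

Assumption (A1) gives
$$\begin{gathered}|\hat A|+|\hat B|+|\hat R|\le C(h\chi+|\eta|),\qquad|\mathcal E(0,w)|\le Ch^2\chi,\\ |\mathcal E_\eta|\le C\big(h\chi+h\min(1,|\eta|)+|\eta|\big).\end{gathered}\tag{6}$$
Suppose that $\rho(w_k)\to0$ and $\eta_k,\tilde\eta_k\to0$ in $L^2(Z)$. Then the last bound tends to zero in $L^2(Z)$ along the segments joining $\eta_k$ to $\tilde\eta_k$. Therefore
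$$\int_Z\big[\mathcal E(\eta_k,w_k)-\mathcal E(\tilde\eta_k,w_k)\big]=o\big(\|\eta_k-\tilde\eta_k\|_{L^2(Z)}\big).\tag{7}$$

When $h\le M$ on the support of $w$, we let constants depend on $M$. Taylor's formula then gives
$$|\hat A-\bar A_y\eta|\le C\big(\chi+\min(|\eta|,|\eta|^2)\big),\tag{8}$$
and likewise for $\hat B$ and $\hat R$.

For a pattern, $\|\eta(t)\|_2$ is bounded and $|\mathcal E|\le Ch(\chi+|\eta|^2)$. Thus $\mathcal F_x$ is finite. By (6), on a fibre,
$$\iint|\mathcal E(\eta,w)-\mathcal E(\tilde\eta,w)|\le C\|h(\cdot,x)\|_2\,\sup_t\big\|\chi+|\eta|+|\tilde\eta|\big\|_{L^2_\xi}\,\|\eta-\tilde\eta\|_{L^2_{t,\xi}}.\tag{9}$$
Lemma 1 and dominated convergence now show that $\mathcal F_x$ is continuous under convergence in measure of patterns with a common bound. In the same way, $\mathcal S_t$ is continuous under convergence in measure whenever $h(t)\in L^2(X)$.

### 4.2 Proof of Theorem 1

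Let $\bar u$ be stationary on $\mathcal K\subset\{h\le M\}$. We first prove the inequalities for test controls truncated to $\mathcal K$.

**Slices.** Fix $w:X\to U_*$. Let $w^t(x)=w(x)$ if $(t,x)\in\mathcal K$, and $w^t(x)=*$ otherwise. Suppose that $\mathcal S_t(w^t)<-c<0$ on a set of times of positive measure.

Use $w^t$ on a small subset $I$ of these times, and $*$ elsewhere. If $z(t)$ is the slice solution, then $1_I(\mathcal Dz,0)$ has residuals $r_1=0$ and $r_2=O(|I|)$. Lemma 1, (4) and (7) give $\Delta J\le-c|I|+o(|I|)$. Since $\rho\le C|I|$, this contradicts stationarity.

**Interior fibres.** Suppose that $\mathcal K\subset Q$. Fix $w(t,\xi)$ that is constant on each of finitely many bounded boxes and equals $*$ elsewhere. Let $w^x(t,\xi)=w(t,\xi)$ if $(t,x)\in\mathcal K$, and $*$ otherwise. We claim that
$$\int_\Omega\mathcal F_x(w^x)\,dx\ge0.\tag{10}$$
To use (7), we need the state up to an error of the order of the volume of the variation. A dilute periodic array of inclusions gives this accuracy.

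Solve (5) for $w^x$ on the torus of large side $\ell$, and call the solution $\eta_\ell(t,x,\xi)$. Put $\theta=\ell^{-d}$, and let $[\,\cdot\,]$ denote the average in $\xi$. By stability, $[\chi+|\eta_\ell|^2]\le C\theta$ uniformly in $(t,x)$.

We have $[g_\ell]=0$. Averaging the memory equation and using (8) and Gronwall's inequality gives $[\nu_\ell]=O(\theta)$. Using (8) again,
$$[\hat A]=O(\theta),\qquad[\hat R]=O(\theta).\tag{11}$$

Choose smooth functions $\tilde z,\tilde\nu,\tilde j$ of $(t,x,\xi)$, periodic in $\xi$ and compactly supported in $Q$, with $\nabla_\xi\cdot\tilde j=0$ and $[\tilde j]=0$. By density we can arrange that $\tilde\eta=(0,\nabla_\xi\tilde z,\tilde\nu)$ and $\tilde j$ lie within $\theta^2$ of $\eta_\ell$ and $\hat A_1-[\hat A_1]$, respectively, in the norm $(\int_Q[|\cdot|^2])^{1/2}$.

Consider the variation $w^x(t,\lambda x)$, extended periodically, and the approximate increment
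$$\big(\lambda^{-1}\tilde z(t,x,\lambda x),\ \tilde\nu(t,x,\lambda x)\big)$$
of $(v,m)$. The corresponding increment of $y$ is $\tilde\eta(t,x,\lambda x)+O(1/\lambda)$.

Every integrand that occurs is measurable in $(t,x)$, continuous in $\xi$ on each box, and has an integrable majorant. Its integral therefore converges to that of its average as $\lambda\to\infty$. We estimate the residuals in this limit.

- The residual $r_2$ is $O(\theta^2)$.
- By (11), the flux differs from $\tilde j(t,x,\lambda x)$ by $O(\theta)$ in $L^2$. The divergence of the latter field is $(\nabla_x\cdot\tilde j)(t,x,\lambda x)$. It tends weakly to zero in $L^2(\Omega)$, hence strongly in $V^*$.
- The term $\hat A_0$ and the total load converge weakly in $L^2(X)$ for almost every $t$, hence strongly in $V^*$. Their limits are $O(\theta)$ in $L^2(0,T;V^*)$ by (11).

Take $\lambda$ large, depending on $\ell$. Then the residuals and $\rho$ are $O(\theta)$, and the approximate increment has norm $O(\theta^{1/2})$. Lemma 1, (4) and (7) give, as $\ell\to\infty$,
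$$\Delta J=\int_Q[\mathcal E(\eta_\ell,w^x)]+o(\theta).\tag{12}$$

It remains to pass from the torus to $\mathbb R^d$. Fix $x$ and let $\eta$ solve (5) on $\mathbb R^d$. In $L^2$, approximate $g$ by gradients of functions of bounded support, the flux by divergence-free fields of bounded support, and $\nu$ by functions of bounded support. For large $\ell$ these approximations solve the periodic problem with arbitrarily small residuals.

Hence $\eta_\ell$, extended by zero outside the centred cell, tends to $\eta$ in $L^2$. By (9) and dominated convergence in $x$, the right side of (12) is $\theta\int_\Omega\mathcal F_x(w^x)\,dx+o(\theta)$. Stationarity gives (10).

**Boundary fibres.** Suppose that $\mathcal K\subset\Sigma$. Fix $w(t)$, truncate it to $w^x$ as before, and let $\nu(t,x)$ be the fibre solution. Since $\sigma$ has no atoms, there are sets $S_k\subset\Gamma$ with $1_{S_k}\to\theta$ weakly-$*$.

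Use $w^x$ on $S_k$. The increment $(0,0,1_{S_k}\nu)$ has $r_2=0$. By compactness of $V\to L^2(X)$, it has $r_1=O(\theta)$ for large $k$. As above, $\Delta J=\theta\int_\Gamma\mathcal F_x(w^x)\,d\sigma+o(\theta)$, so this integral is nonnegative.

**Removing the truncation.** Stationarity passes to the sets $\mathcal K\cap((0,T)\times S)$ for every measurable $S\subset X$. Thus $\mathcal F_x(w^x)\ge0$ for almost every $x$.

Take stationarity sets $\mathcal K_j$ with $\sum_j|Z\setminus\mathcal K_j|<\infty$, so that $1_{\mathcal K_j}\to1$ almost everywhere. Apply the results above to $\mathcal K_j\cap\{h\le M\}$, for all integers $j,M$, and to countable families of test controls that are dense in measure. The continuity proved in Section 4.1 gives (S) and (F). ∎

### 4.3 A weighted estimate on fibres

Let $\mathcal M$ be the centred Hardy–Littlewood maximal operator.

**Lemma 2.** *There are $\gamma\in(0,1)$ and exponents $p_-<2<p_+$, as close to $2$ as we please, with the following property. Let $w$ be a pattern at $x_0\in\Omega$ with $h\le M$ on its support. At every time at which (5) holds,*
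$$\|\eta(t)\|_\bullet\le C\|\chi(t)\|_\bullet+C\int_0^t\|\chi(s)\|_\bullet\,ds.$$
*Here $\|\cdot\|_\bullet$ is the norm of $L^{p_\pm}$ or of $L^2(W^\gamma d\xi)$, where $W=\min(1,|\xi-x_0|)$ or $W=\mathcal Mf$ with $f$ bounded. The constant is independent of $x_0$, $w$ and $f$.*

*Proof.* We use the perturbation argument of Meyers [13]. By (A1) and (A2), for small $\tau>0$ the map $g\mapsto g-\tau\hat A_1$ has a Lipschitz constant $\beta<1$. Thus
$$g=\Pi(g-\tau\hat A_1),\qquad|g-\tau\hat A_1|\le\beta|g|+C(\chi+|\nu|).$$

Apart from the trivial case $f=0$, the weights $W^{1/2}$ have Muckenhoupt $A_2$ constants bounded in terms of $d$. For $\mathcal Mf$ this is the Coifman–Rochberg theorem. Singular integrals are bounded on weighted $L^2$ in terms of that constant [14, Ch. 7]. Hence $\Pi$ has norm at most some $C_d$ on $L^2(W^{1/2}d\xi)$.

Its norm on $L^2$ is $1$, so interpolation with change of measure [15] bounds its norm on $L^2(W^\gamma d\xi)$ by $C_d^{2\gamma}$. By the Riesz–Thorin theorem, its norm on $L^p$ tends to $1$ as $p\to2$. Choose $\gamma$ and $p_\pm$ so that these bounds are less than $1/\beta$. Then
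$$\|g(t)\|_\bullet\le C\|\chi(t)\|_\bullet+C\|\nu(t)\|_\bullet.$$
The memory equation and Gronwall's inequality finish the proof. The weighted norms are finite because $W$ is bounded. The $L^{p_\pm}$ norms are finite because the same bounds hold for the successive approximations starting from zero. ∎

### 4.4 Proof of Theorem 2

One direction is Theorem 1. Assume (S), (F) and (R).

**Choice of $\mathcal K$.** Let $D(t,x)$ be the continuous function
$$(\eta,w)\mapsto\big(\hat A(t,x,\eta,w),\ \hat B(\cdot,t,x,\eta,w),\ \mathcal E(t,x,\eta,w)\big).$$
The middle entry is extended by zero and regarded as an element of $L^2(0,T)$. Such functions form a separable space with the metric
$$\operatorname{dist}(D,\tilde D)=\sum_{j\ge1}2^{-j}\min\Big(1,\sup_{|\eta|\le j,\,w}|D-\tilde D|\Big).$$
Let $o_\delta(t,x)$ be the supremum of the averages of $\operatorname{dist}(D(t,\cdot),D(t,x))$ over balls in $\Omega$ centred at $x$ of radius at most $\delta$. By Lebesgue's theorem, $o_\delta\to0$ almost everywhere in $Q$ as $\delta\to0$.

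The theorems of Lusin and Egorov give compact sets $X_1\subset\Omega$ and $\mathcal K_1\subset(0,T)\times X_1$, with $|Q\setminus\mathcal K_1|$ arbitrarily small, that have two properties.

- **(K1)** On $\mathcal K_1$, $h$ is bounded, $D$ is continuous, and $o_\delta\to0$ uniformly.
- **(K2)** At every $x\in X_1$, $h(\cdot,x)\in L^2$, the fibre inequality holds, and (R) holds for almost every $t$. On $X_1$, the map $x\mapsto D(\cdot,x)$ is continuous for the metric $\int_0^T\operatorname{dist}\,dt$, and $\int_0^To_\delta\,dt\to0$ uniformly.

Put $\mathcal K=\mathcal K_1\cup(\Sigma\cap\{h\le M\})$ with $M$ large. We prove stationarity on $\mathcal K$.

From now on, variations have support $E\subset\mathcal K$, with time sections $E_t$, and $\rho$ is a number with $|E|\le\rho$. Lemma 1, (6) and (R) give
$$\|\eta(t)\|_{L^2(X)}^2\le C(\mu(E_t)+\rho),\qquad|\mathcal E|\le C(\chi+|\eta|^2),\qquad|\mathcal E_\eta|\le C(\chi+|\eta|).\tag{13}$$
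Consequently, if $\tilde\eta$ has residuals of size $\epsilon\rho^{1/2}$ in $L^2(0,T)$, with $\epsilon$ bounded, then
$$\Big|\Delta J(w)-\int_Z\mathcal E(\tilde\eta,w)\Big|\le C\epsilon\rho.\tag{14}$$

**Step 1. Deleting a short set of times.** Let $w'$ equal $*$ for $t\in I$ and $w$ for $t\notin I$. We claim that
$$\Delta J(w)\ge\Delta J(w')-C|I|^{1/2}\rho.\tag{15}$$
Let $\eta'$ be the increment for $w'$. Put $\tilde\eta=\eta'$ outside $I$. On $I$ put $\tilde\eta=(\mathcal Dz,0)$, where $z(t)$ is the slice solution for $w(t)$.

For the variation $w$, this gives $r_1=0$. On $I$ we have $\|r_2(t)\|\le C\rho^{1/2}$. Outside $I$,
$$\|r_2(t)\|\le C\int_I(\mu(E_s)+\rho)^{1/2}ds\le C|I|^{1/2}\rho^{1/2}.$$
So (14) applies with $\epsilon=C|I|^{1/2}$. Moreover,
$$\int_Z\mathcal E(\tilde\eta,w)=\int_I\mathcal S_t(w(t))\,dt+\Delta J(w')-\int_I\!\int_X\mathcal E(\eta',*).$$
The first term is nonnegative by (S), and the last is $O(|I|\rho)$ by (13). This proves (15).

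Call a sequence of variations with $\rho=\rho_k\to0$ *light* if $\mu(E_t)\le\Lambda\rho$ for all $t$, with $\Lambda$ fixed. Since $|\{t:\mu(E_t)>\Lambda\rho\}|\le1/\Lambda$, (15) makes any sequence light at a loss of $C\Lambda^{-1/2}\rho$. In Steps 2–4 the sequence is light, constants may depend on $\Lambda$, and the index $k$ is omitted.

**Step 2. The undifferentiated increment is negligible.** We claim that
$$\|z\|_{L^2(Z)}=o(\rho^{1/2}).\tag{16}$$
By (13), $\rho^{-1/2}\eta(t)$ is bounded in $L^2(X)$, uniformly in $t$. After division by $\rho^{1/2}$, the remainders in (8) are bounded in $L^2(X)$ and tend to zero in $L^1(X)$, again uniformly in time. They therefore tend weakly to zero.

Every weak limit of $\rho^{-1/2}\eta$ in $L^2(Z)$ thus solves the homogeneous linearized system, and vanishes by Lemma 1. Equation (2) now gives $\rho^{-1/2}\nu(t)\rightharpoonup0$ for almost every $t$.

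At such a time, every weak limit of $\rho^{-1/2}z(t)$ in $V$ solves a homogeneous coercive equation, and so it vanishes. Compactness of $V\to L^2(X)$ and dominated convergence give (16).

**Step 3. Separated parts do not interact.** Let $\phi(x)$ be Lipschitz, with $\phi\chi=0$ in $Q$. Test the increment equation with $\phi^2z$. Every term containing an undifferentiated $z$ is $O(\rho^{1/2}\|z(t)\|_{L^2(X)})$. Hence (A2) gives
$$\|\phi\nabla z(t)\|_{L^2(\Omega)}^2\le C\|\phi\nu(t)\|_{L^2(\Omega)}^2+C\rho^{1/2}\|z(t)\|_{L^2(X)}.$$
With (2), (16) and Gronwall's inequality, this yields
$$\|\phi\eta\|_{L^2(Q)}=o(\rho^{1/2}).\tag{17}$$
On $\Sigma$, the same three facts show that $\eta$ is within $o(\rho^{1/2})$ of the boundary fibre solution for $w(\cdot,x)$.

If $w$ is supported in $\Sigma$, we may take $\phi=1$. Then (F) gives
$$\Delta J(w)=\int_\Gamma\mathcal F_x(w(\cdot,x))\,d\sigma+o(\rho)\ge-o(\rho).\tag{18}$$

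Now let $w$ be supported over $\Gamma$ and finitely many fixed, disjoint compact subsets of $\Omega$. Let $w^j$ be its restrictions to these sets, with increments $\eta^j$. Take $O_0=\Gamma$, and let the other $O_j\subset\Omega$ be disjoint neighbourhoods of the compact sets. By the estimates just proved, $\eta^j$ is $o(\rho^{1/2})$ in $L^2$ outside $O_j$.

By the Lipschitz bounds, $\hat A(\sum_j\eta^j,w)-\sum_j\hat A(\eta^j,w^j)$ is $o(\rho^{1/2})$ in $L^2$, and likewise for $\hat B$ and $\hat R$. By (13), the corresponding difference for $\mathcal E$ is $o(\rho)$ in $L^1$. So (14) gives
$$\Delta J(w)=\sum_j\Delta J(w^j)+o(\rho).\tag{19}$$

**Step 4. Shrinking to a fibre.** Suppose that the supports lie in $\mathcal K_1\cap\{|x-x_0|\le\delta_k\}$, with $x_0\in X_1$ and $\delta_k\to0$. We claim that
$$\Delta J(w)\ge-o(\rho).\tag{20}$$

Since $\mathcal K_1$ is closed, the set of times at which $(t,x_0)\notin\mathcal K_1$ but $\mathcal K_1$ meets $\{t\}\times\bar B(x_0,\delta_k)$ has measure tending to zero. Delete these times by (15). Then $(t,x_0)\in\mathcal K_1$ whenever $E_t\neq\emptyset$.

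Thus $w$ itself, with $\xi=x$, is a pattern at $x_0$. Let $\eta^0=(0,g^0,\nu^0)$ be its fibre solution. Lemma 2 gives
$$\sup_t\int|\eta^0(t)|^{p_\pm}\le C\rho,\qquad\int_0^T\!\!\int_{|x-x_0|>\delta}|\eta^0|^2=o(\rho)\quad\text{for each }\delta>0.\tag{21}$$

Put $\omega(t,x)=\operatorname{dist}(D(t,x),D(t,x_0))$. This need not be small outside $\mathcal K_1$, so we must show that $\eta^0$ carries little energy where it is large.

Fix a small $\delta>0$ and let $W_t=\mathcal M(\omega(t,\cdot)1_{B(x_0,\delta)})$. Almost everywhere in $B(x_0,\delta)$,
$$\omega(t,x)\le W_t(x)\le\omega(t,x)+o_{2\delta}(t,x).$$
Apply Lemma 2 at each time $t$ with the weight $W_t$, and integrate in $t$:
$$\int_0^T\!\!\int_{B(x_0,\delta)}\omega^\gamma|\eta^0|^2\le C\int_E\Big(W_t(x)^\gamma+\int_0^TW_s(x)^\gamma\,ds\Big)\,dx\,dt.$$
By (K1), (K2) and Hölder's inequality, the integrand on the right tends to zero uniformly on $E$ as $k\to\infty$ and then $\delta\to0$. Together with (21), and with $\omega\to0$ uniformly on $E$, this gives
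$$\int_Q\omega^\gamma(\chi+|\eta^0|^2)=o(\rho).\tag{22}$$

Let a superscript $0$ on $\hat A,\hat B,\mathcal E$ indicate that $x$ is frozen at $x_0$. Evaluate
$$\Xi=|\hat A-\hat A^0|^2+\|\hat B-\hat B^0\|_{L^2(0,T)}^2+|\mathcal E-\mathcal E^0|$$
at $(\eta^0,w)$. We have $\Xi\le C(\chi+|\eta^0|^2)$. For $N>1$, (21) bounds its integral over
$$\{|\eta^0|>N\}\cup\{\chi=0,\ |\eta^0|<1/N\}$$
by $C(N^{2-p_+}+N^{p_--2})\rho$.

On the remaining set, $|\eta^0|\le N$ and $\chi+|\eta^0|^2\ge N^{-2}$. There the definition of the metric gives, for each $\epsilon>0$,
$$\Xi\le(\epsilon+C_{\epsilon,N}\,\omega^\gamma)(\chi+|\eta^0|^2).$$
Using (22), and then letting $\epsilon\to0$ and $N\to\infty$, we obtain
$$\int_Q\Xi=o(\rho).\tag{23}$$

Let $z^0(t)\in V$ have gradient $g^0(t)$ and mean zero. For $p_-$ close to $2$, the Sobolev and trace inequalities give
$$\|z^0(t)\|_{L^2(X)}\le C\rho^{1/p_-}=o(\rho^{1/2}).$$
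We check that $\tilde\eta=(\mathcal Dz^0,\nu^01_\Omega)$ has residuals $o(\rho^{1/2})$.

- For the memory equation, this follows from (23) and the bound on $z^0$.
- The interior term $\hat A_0$ and the interior load density are $o(\rho^{1/2})$ in $L^{p_-}(\Omega)$ by (21). This controls their contributions in $V^*$. The terms from $\Gamma$ are controlled by $z^0$.
- The flux may be replaced by $\hat A_1^0$, by (23). Extending a test function to $H^1(\mathbb R^d)$ and using (5) gives
$$\int_\Omega\hat A_1^0\cdot\nabla\zeta=-\int_{\mathbb R^d\setminus\Omega}\hat A_1^0\cdot\nabla\zeta,$$
which is controlled by the second estimate in (21).

Now (14), (21) and (23) give $\Delta J(w)=\mathcal F_{x_0}(w)+o(\rho)$. The fibre inequality at $x_0$ proves (20).

**Step 5. Arbitrary variations.** Fix $\epsilon>0$. There is $\delta>0$ such that
$$\Delta J(w)\ge-\epsilon\rho(w)\tag{24}$$
for every variation supported in $\mathcal K_1$ whose support has spatial diameter at most $\delta$. Otherwise a sequence of violations would shrink to a point of the compact set $X_1$. Step 1, with $\Lambda$ large, and (20) would then give a contradiction.

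Take any sequence supported in $\mathcal K$, with $\rho=\rho(w)\to0$. Make it light at a loss of $\epsilon\rho$.

For an integer $N\geq2$ and $0\le i<N$, let $G_i$ be the set of points of $\Omega$ having some coordinate in
$$\frac{\delta}{\sqrt d}\Big(\mathbb Z+\Big(\frac iN,\frac{i+1}N\Big)\Big).$$
Each point lies in at most $d$ of these sets. Along a subsequence, one fixed $G_i$ therefore carries at most $C\rho/N$ of $\int_Q(\chi+|\eta|^2)$.

Replace $w$ by $*$ over $G_i$. The old increment has residuals $O((\rho/N)^{1/2})$ for the new variation. By (13) and (14), the cost changes by at most $CN^{-1/2}\rho$, which is less than $\epsilon\rho$ for large $N$.

What remains is supported over $\Gamma$ and finitely many disjoint compact sets of diameter at most $\delta$. By (18), (19) and (24), its cost increment is at least $-\epsilon\rho-o(\rho)$. The original increment is thus at least $-3\epsilon\rho-o(\rho)$ along the subsequence. Since the sequence and $\epsilon$ were arbitrary, $\bar u$ is stationary on $\mathcal K$. ∎

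The proof applies to any compact sets with properties (K1) and (K2). Lusin's and Egorov's theorems serve only to produce such sets.

### 4.5 Proofs of the corollaries

For Corollary 1, apply Theorem 2 to the modified cost, which has the same co-states. Then shrink $\mathcal K$ slightly, so that $\kappa\ge2c>0$ on it.

For Corollary 2(i), use the pattern equal to $w(t)$ on a cylinder $S$ with axis $\mathbf n$, radius $1$ and thickness tending to zero. Plancherel's theorem and a rescaling give, for every constant matrix $P$,
$$\|\Pi(1_SP)-1_S(P\mathbf n)\otimes\mathbf n\|_2=o(|S|^{1/2})\,|P|.$$
Hence $(0,\Pi(1_Sb\otimes\mathbf n),1_S\nu)$ solves (5) with residuals $o(|S|^{1/2})$. By (9), $\mathcal F_x=|S|\int_0^T\mathcal E\,dt+o(|S|)$, which proves (i).

For (ii), take $w=u_0\in U$ on a small set $I$ of times at which $h\le M$. Then $\nu=O(|I|)$, and the integral in (i) equals
$$\int_I\mathcal E\big(t,x,(0,b_0\otimes\mathbf n,0),u_0\big)\,dt+O(|I|^2),$$
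where $b_0$ solves $\hat A_1(t,x,(0,b_0\otimes\mathbf n,0),u_0)\mathbf n=0$. So this integrand is nonnegative almost everywhere. By separability and continuity, this holds simultaneously for all $\mathbf n$ and $u_0$.

If $n<d$, choose $\mathbf n$ in the kernel of the $n\times d$ matrix $\hat A_1(t,x,0,u_0)$. Then $b_0=0$, and we obtain $H(\bar y,u_0)\ge\bar H$. On $\Sigma$ the same argument applies with $b_0$ absent. ∎

## 5 Modelling considerations

The Barenblatt model of [1], supplemented by the hereditary flux and the radiation integral proposed there, has the form
$$\varphi'=\nabla\cdot\Big(K\nabla\varphi+L\nabla\varphi'+\int_0^t\big[K_1\nabla\varphi(s)+L_1\nabla\varphi'(s)\big]ds\Big)+f(t,x,\varphi,\nabla\varphi,u)+\int_\Omega R_1\big(t,x,x',(\varphi,\nabla\varphi,u)(t,x')\big)\,dx'.$$
Here $f$ includes convection and sources. With a flux condition on $\Gamma$, this is (1), (2) for $v=\varphi'$ and $m=(\varphi,\nabla\varphi,\text{hereditary flux})$. All four coefficients may depend on the control.

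Assumption (A2) requires $L$ to be uniformly positive definite. Models without an instantaneous Barenblatt term are therefore outside our results. So are the non-divergence systems of [1] and its separate initial and terminal controls.

For scalar planar models, (R) holds for every control if $A_1$ and $B$ are affine in the state and $F_y$ is bounded. Convection, sources and loads may be nonlinear. Indeed, Gröger's theorem [16] says that a uniformly coercive Neumann problem on a Lipschitz domain is uniformly solvable in $W^{1,p}$ for some $p>2$. Applied to (3), it gives
$$\|\psi(t)\|_{W^{1,p}}+\|\pi(t)\|_{L^p(X)}\le C+C\int_t^T\|\pi(s)\|_{L^p(X)}\,ds.$$
The same bound holds along the successive approximations. Gronwall's inequality and the embedding $W^{1,p}\subset L^\infty$ for $d=2$ show that $\psi$ is bounded, which gives (R).

The following examples show the role of each part of the theorems. In all of them $U=\{0,1\}$, $\bar u=0$, the total flux vanishes on $\Gamma$, there is no boundary cost, and $c>0$ is small. Except in (a), $\varphi(0)=0$ and both co-states vanish.

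**(a) The slice and pointwise conditions do not imply (F).** Take a controlled conductivity and a linear cost:
$$\varphi'=\nabla\cdot(\nabla\varphi'+u\nabla\varphi),\qquad\varphi(0)=x_1,\qquad F=cu-x_2\varphi'-\partial_2\varphi'.$$
Then $\bar\varphi=x_1$, $\psi=x_2$ and $\pi=0$. We have $\mathcal E=w(c+P_2)$, where $P$ is the increment of $\nabla\varphi$. Thus $\mathcal S_t(w)=c\int_\Omega w$, and $H$ has a strict pointwise minimum at $\bar u$.

In Corollary 2(i), take $w=1$ and $\mathbf n=(\mathbf e_1+\mathbf e_2)/\sqrt2$. Then $P=(e^{-t}-1)\mathbf n/\sqrt2$, so
$$\int_0^T\mathcal E\,dt=cT-\tfrac12(T-1+e^{-T})<0.$$
By Theorem 1, $\bar u$ is not a local minimizer.

**(b) Condition (F) does not imply (S).** Take $\varphi'-\Delta\varphi'=u$ and $F=cu-|\varphi'|^2$. In the interior, $\mathcal F_x(w)=c\iint w\ge0$. The slice control $w=1$ gives $z=1$ and $\mathcal S_t=(c-1)|\Omega|<0$.

**(c) Simple layers cannot replace general patterns.** Take $\varphi'=\nabla\cdot(\nabla\varphi'-u\mathbf e_1)$, with the additional memory variable $\tau=\int_0^tu\,ds$. Let $F=cu-G(\nabla\varphi,\tau)$. Here $G\ge0$ is smooth, has compact support in $\{(P,\tau):|P|^2<\tau P_1\}$, and is positive at $(T\mathbf e_1/(2d),T/2)$.

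Slices leave $G=0$. Layers give $P=\tau n_1\mathbf n$, so $|P|^2=\tau P_1$ and again $G=0$. Thus (S) and all the inequalities of Corollary 2(i) hold. A ball with $w=1$ gives $P=t\mathbf e_1/d$ and $\tau=t$ inside it, so $\mathcal F_x<0$.

**(d) The exceptional set is needed.** Let $0\in\Omega$ and take
$$\varphi'=\nabla\cdot(\nabla\varphi'-u1_{\{x_1<0\}}\mathbf e_1),\qquad F=cu-1_{\{x_1>0\}}|\nabla\varphi|^2.$$
Every slice value and every interior fibre value is $c$ times the integral of $w$, so (S) and (F) hold.

Now put $u=1$, at all times, on the ball $B(-\delta\mathbf e_1,\delta)$. As $\delta\to0$, the rescaled field $\nabla\varphi'$ converges to $\Pi(1_{B(-\mathbf e_1,1)}\mathbf e_1)$, which is a nonzero dipole field on $\{x_1>0\}$. Hence $\Delta J\le-c'\delta^d$ for some $c'>0$, and $\bar u$ is not stationary on all of $Z$.

**(e) The pointwise principle can fail when $n=d$.** Take
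$$\varphi'=\nabla\cdot(\nabla\varphi'-uI),\qquad F=|\varphi'|^2+|\nabla\varphi'|^2-cu.$$
The equation reads $(\varphi',\zeta)_V=\int_\Omega u\,\nabla\cdot\zeta$. Since the divergence maps $V$ onto $L^2(\Omega)$, we have $\|\varphi'\|_V^2\ge c_0\int_\Omega u$ for some $c_0>0$. For $c<c_0$, the control $\bar u=0$ is a global minimizer. Yet $H(\bar y,u)=-cu$ is minimized at $u=1$.

## 6 Conclusions

For loaded Barenblatt systems satisfying (A1) and (A2), we have proved solvability in every dimension $d\ge2$ and an extremality principle consisting of a slice condition and a fibre condition. Under (R), these two independent conditions characterize essential stationarity. Pointwise minimization of the Hamiltonian follows from them when $n<d$, and it can fail when $n=d$.

## References

1. S. A. Belbas, *Hamiltonian formalism for optimal control of nonlinear loaded integro-PDEs*, arXiv preprint, June 2024.
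2. G. I. Barenblatt, Iu. P. Zheltov, I. N. Kochina, Basic concepts in the theory of seepage of homogeneous liquids in fissured rocks, *J. Appl. Math. Mech.* 24 (1960).
3. X. Li, J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, 1995.
4. K. A. Lurie, *Applied Optimal Control Theory of Distributed Systems*, Plenum, 1993.
5. U. Raitums, *Optimal Control Problems for Elliptic Equations* (in Russian), Zinatne, Riga, 1989.
6. H. Lou, J. Yong, Optimality conditions for semilinear elliptic equations with leading term containing controls, *SIAM J. Control Optim.* 48 (2009).
7. H. Lou, Optimality conditions for semilinear parabolic equations with controls in leading term, *ESAIM Control Optim. Calc. Var.* 17 (2011).
8. P. Gangl, K. Sturm, A simplified derivation technique of topological derivatives for quasi-linear transmission problems, *ESAIM Control Optim. Calc. Var.* 26 (2020).
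9. D. Wachsmuth, *Control in the coefficients of an elliptic differential operator: topological derivatives and Pontryagin maximum principle*, arXiv:2405.04204.
10. V. A. Srochko, *The Variational Maximum Principle and Linearization Methods in Optimal Control Problems* (in Russian), Irkutsk, 1989.
11. G. A. Francfort, P. M. Suquet, Homogenization and mechanical dissipation in thermoviscoelasticity, *Arch. Rational Mech. Anal.* 96 (1986).
12. Y. Grabovsky, T. Mengesha, *Direct approach to the problem of strong local minima in calculus of variations*, arXiv:math/0509702.
13. N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, *Ann. Scuola Norm. Sup. Pisa* 17 (1963).
14. J. Duoandikoetxea, *Fourier Analysis*, American Mathematical Society, 2001.
15. E. M. Stein, G. Weiss, Interpolation of operators with change of measures, *Trans. Amer. Math. Soc.* 87 (1958).
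16. K. Gröger, A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations, *Math. Ann.* 283 (1989).
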